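# Selection by Prediction with Outcome-Dependent Costs: The Exact Power Frontier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal selection shortlists candidates with unobserved outcomes while controlling the false discovery rate (FDR). Jin and Candès asked whether it extends to errors whose cost depends on the outcome. We determine how far it extends when each candidate is weighted by the magnitude of its unobserved payoff and no bound on payoffs is known. Suppose there are $n$ labeled and $m$ unlabeled units, with $m/(n+m)\to\pi\in(0,1)$. For every distribution with integrable payoff, we find the exact limiting power of the best distribution-free procedure that controls this weighted FDR at level $q$ in finite samples.

If $\pi\le q$, this is the power of an oracle that knows the distribution. If $\pi>q$, validity for exchangeable data permits exactly $q/\pi$ times the oracle's power at level $\pi$. Requiring validity only for i.i.d. data gives a different explicit frontier, higher by a factor that can approach $e$. A simple check on runs of consecutive calibration points attains both frontiers. Finally, for bounded distributions with a unique optimal selection region, we find exactly how small a known payoff cap must be to restore oracle power.

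## 1 Introduction

Screening decisions are rarely of equal consequence. Some false leads are dropped after one cheap experiment, while others consume much of a program's budget. Which kind a candidate will be is usually unknown when the shortlist is drawn up.

The cfBH procedure of Jin and Candès (2023) turns any prediction model into a shortlist with finite sample FDR control. It covers both i.i.d. data and exchangeable data, such as a fixed library split at random. The limiting power they derive does not depend on the ratio of candidates to labeled units. They close by observing that counting errors may be inappropriate when costs depend on outcomes, and they ask for methods that control more general risks.

We study this question for the cost-weighted FDR. We observe calibration data $\{(X_i,Y_i)\}_{i=1}^n$ and test features $\{X_{n+j}\}_{j=1}^m$, where the features lie in a Borel subset $\mathcal X$ of a Euclidean space. The outcome $Y\in\mathbb R$ is a net payoff. Its sign says whether the candidate is good, and $|Y|$ is the amount at stake. For a selection set $\mathcal R\subseteq\{1,\dots,m\}$, define

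$$
\mathrm{wFDR}=\mathbb E[\mathrm{wFDP}],\qquad
\mathrm{wFDP}=\frac{\sum_{j\in\mathcal R}Y_{n+j}^-}{\sum_{j\in\mathcal R}|Y_{n+j}|},
\tag{1}
$$

where $y^-=\max\{-y,0\}$ and, throughout, $0/0=0$. This is the weighted FDR of Benjamini and Hochberg (1997), except that the weights are hidden along with the outcomes. For $Y\in\{-1,1\}$ it is the ordinary FDR.

**Drug discovery.** Let $|Y|$ be the eventual follow-up spending on a compound, with a negative sign if the compound fails. Then (1) is the expected share of spending that goes to failures.

**Candidate screening.** Let $Y$ be the value of a hire minus its cost. Then $\mathrm{wFDP}\le q$ says that total losses are at most $q/(1-q)$ times total gains.

A *procedure* computes $\mathcal R$ from the observed data and independent randomness. Fix $q\in(0,1)$, and write $N=n+m$ and $\pi_N=m/N$. A procedure is **ex-valid** if $\mathrm{wFDR}\le q$ whenever the $N$ pairs are exchangeable. It is **iid-valid** if this holds whenever they are i.i.d. On i.i.d. data from a distribution $P$ with $P(Y>0)>0$, its power is

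$$
\mathrm{Power}=\frac{\mathbb E\,|\{j\in\mathcal R:Y_{n+j}>0\}|}{m\,P(Y>0)}.
$$

Let $\Pi_{\rm ex}$ and $\Pi_{\rm iid}$ be the suprema of this power over the two classes. The suprema include procedures tailored to $P$, provided they remain valid for all other distributions. Our main result computes their limits when $\pi_N\to\pi\in(0,1)$ and $\mathbb E|Y|<\infty$.

### 1.1 Why an accurate model is insufficient

The basic obstacle is already present for a fixed library.

**Proposition 1.** *Put any $N$ fixed units in uniformly random order, and use the first $n$ for calibration. An ex-valid procedure selects each unit with probability at most $q$. Consequently, $\Pi_{\rm ex}\le q/\pi_N$ for every $n$, $m$ and $P$.*

The reason is that any one unit could carry a loss exceeding all other stakes combined. When that unit falls in the test set, nothing in the observed data reveals it.

The table previews our results for $q=0.1$ and a *perfect* predictor, meaning that $X$ determines the sign of $Y$. For the ordinary FDR, cfBH has limiting power one in every column.

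| Test fraction $\pi$ | 0.1 | 0.25 | 0.5 | 0.75 | $\to1$ |
|---|---|---|---|---|---|
| $\lim\Pi_{\rm ex}$ | 1 | 0.400 | 0.200 | 0.133 | 0.1 |
| $\lim\Pi_{\rm iid}$ | 1 | 0.948 | 0.400 | 0.212 | 0.1 |

The two drug discovery experiments of Jin and Candès have test fractions $0.5$ and $0.75$. In the last column, no procedure improves on selecting everyone with probability $q$.

One might expect that guarding against an unseen loss uses up $\pi$ of the error budget, leaving about $q-\pi$ for ordinary errors. We show that the two risks combine through a *maximum*. As a result, unbounded hidden costs cause no limiting loss of power when $\pi\le q$.

### 1.2 The oracle benchmark

A *rule* is a measurable function $\varphi:\mathcal X\to[0,1]$, read as a selection probability. Given $P$, put

$$
\ell(\varphi)=\mathbb E[\varphi(X)Y^-],\quad
w(\varphi)=\mathbb E[\varphi(X)|Y|],\quad
\rho(\varphi)=\frac{\ell(\varphi)}{w(\varphi)},\quad
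\beta(\varphi)=\mathbb E[\varphi(X)\mid Y>0].
$$

Thus $\rho$ and $\beta$ are the limiting error and power of the rule. Because (1) constrains only an expectation, an oracle may also draw its rule at random. Define

$$
\Omega(r)=\sup\{\mathbb E\beta(\Phi):\ \mathbb E\rho(\Phi)\le r\},\qquad r\ge0,
$$

where $\Phi$ ranges over random rules with finitely many values. This is the least concave majorant of the Neyman–Pearson curve $r\mapsto\sup\{\beta(\varphi):\rho(\varphi)\le r\}$. The best limiting power subject to $\mathrm{wFDR}\le q$ under $P$ alone is $\Omega(q)$; see Appendix B.3.

### 1.3 Related work

The closest work is Bai and Jin (2026), who extend conformal selection to outcome-dependent losses using e-values. Their losses have a known bound, their selective criterion divides by the observed count $|\mathcal R|$, and their optimality theory identifies the best score for their procedure. Qin et al. (2025) study optimal scores for the ordinary FDR. Here the stakes are unbounded, the denominator is unobserved, and the optimization is over all valid procedures.

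Weighted FDR control with known weights is studied by Benjamini and Hochberg (1997) and Basu et al. (2018). Nie and Wu (2023) showed, for the ordinary FDR in the two-group model, that the oracle tradeoff is a convexified Neyman–Pearson curve. Our benchmark $\Omega$ adapts their observation. Appendix A compares our method with conformal risk control (Angelopoulos et al., 2024) and batch predictive inference (Lee et al., 2024).

Hiding a rare, extreme observation is the idea of Bahadur and Savage (1956). Reducing exchangeable validity to randomly ordered libraries is standard; see Bai and Ramdas (2026). Our validity proofs use the inequality of Finner (1992) and the cycle method of Katona (1972). For one test point, Vovk (2025) found that assuming i.i.d. data can improve on conformal e-prediction by a factor of at most $e$. The same constant appears below in the limiting power of selection.

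## 2 Methodology

### 2.1 Selection with a window check

Our procedure takes a proposed selection rule and uses the calibration data to decide whether to release it.

**Definition 2.** A *plan* consists of rules $\varphi_1,\dots,\varphi_D$, probabilities $\lambda_1,\dots,\lambda_D$ summing to one, and error allowances $r_1,\dots,r_D\in[0,1]$. Its *level* is $r=\sum_d\lambda_dr_d$.

The plan is fixed in advance, for instance from training data. The simplest plan has a single rule, which thresholds a prediction. Validity will not require the allowances to be correct.

The release probability is set by one of two functions:

$$
g_{\rm ex}(r,\pi)=\max\{r,\pi\},
$$

$$
g_{\rm iid}(r,\pi)=\max_{0\le u\le1}u^{1-\pi}\{1-(1-r)u^\pi\}
=\begin{cases}
\pi\left(\dfrac{1-\pi}{1-r}\right)^{(1-\pi)/\pi},&r<\pi,\\[2mm]
r,&r\ge\pi.
\end{cases}
\tag{2}
$$

Both are positive and continuous on $[0,1]\times(0,1)$, and both are nondecreasing in $r$.

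> **Algorithm 1: Selection with a window check**
>
> **Input:** calibration data, test features, target $q$, a plan, and $g\in\{g_{\rm ex},g_{\rm iid}\}$.
>
> 1. Divide the test indices into $J=\lceil m/n\rceil$ consecutive blocks whose lengths $L_1,\dots,L_J$ differ by at most one. Each length is at most $n$.
> 2. Attach independent $U_i\sim\mathrm{Unif}(0,1)$ to all units. Call an index set $I$ *bad* if, for some $d$,
> $$\sum_{i\in I}\mathbf 1\{U_i\le\varphi_d(X_i)\}\,(Y_i^--r_d|Y_i|)>0.$$
> 3. Arrange the calibration indices on a circle. The check *passes* if no arc with length in $\{L_1,\dots,L_J\}$ is bad.
> 4. If it passes, then with probability $\gamma=\min\{1,q/g(r,\pi_N)\}$, draw $d$ according to $(\lambda_d)$ and set $\mathcal R=\{j:U_{n+j}\le\varphi_d(X_{n+j})\}$. In all other cases set $\mathcal R=\varnothing$.
>
> **Output:** the selection set $\mathcal R$.

With running sums, the algorithm takes $O(DN)$ operations. If $r\le q$ and $\pi_N\le q$, then $\gamma=1$. In that case a plan with one indicator rule gives a deterministic procedure.

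### 2.2 Finite sample control for i.i.d. data

**Theorem 3.** *For any $n,m\ge1$ and any plan, Algorithm 1 with $g=g_{\rm iid}$ is iid-valid.*

No moment condition is needed. The argument is that a distribution which often produces a bad test block also tends to fail the check. Finner's inequality gives the exact tradeoff, even though the calibration windows overlap.

### 2.3 Finite sample control for exchangeable data

**Theorem 4.** *For any $n,m\ge1$ and any plan, Algorithm 1 with $g=g_{\rm ex}$ is ex-valid.*

To see why a maximum appears, place all $N$ units on a circle and rotate the test set around it. If there are no bad windows, the average error is at most $r$. If there are many, the check passes for at most $m$ rotations, since the test set must meet every bad window. A counting argument interpolates between these cases. Both theorems are proved in Appendix B.1.

## 3 Limits on power

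### 3.1 The exact frontier

**Theorem 5.** *Let $n,m\to\infty$ with $\pi_N\to\pi\in(0,1)$, and let $\mathsf M\in\{{\rm ex},{\rm iid}\}$. For every fixed $P$ with $\mathbb E|Y|<\infty$ and $P(Y>0)>0$,*

$$
\Pi_{\mathsf M}\ \longrightarrow\ F_{\mathsf M}:=\max_{0\le r\le1}\ \min\Big\{1,\frac{q}{g_{\mathsf M}(r,\pi)}\Big\}\,\Omega(r).
\tag{3}
$$

*Algorithm 1 attains this limit with suitable plans. Moreover, one sequence of $\mathsf M$-valid procedures, not depending on $P$, attains it for all such $P$ with $\mathbb EY^2<\infty$.*

The distribution enters only through its oracle curve, and the sampling assumption enters only through $g_{\mathsf M}$.

**Corollary 6.** *In the setting of Theorem 5:*

1. *If $\pi\le q$, then $F_{\rm ex}=F_{\rm iid}=\Omega(q)$.*
2. *If $\pi>q$, then $F_{\rm ex}=(q/\pi)\,\Omega(\pi)$. Both frontiers are then strictly below $\Omega(q)$ whenever $\Omega$ is strictly increasing on $[0,q]$ and $\Omega(r)/r<\Omega(q)/q$ for all $r>q$.*
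3. *We always have $F_{\rm ex}\le F_{\rm iid}\le(1-\pi)^{-(1-\pi)/\pi}F_{\rm ex}<eF_{\rm ex}$. The middle inequality is an equality for a perfect predictor when $q\le g_{\rm iid}(0,\pi)$, so the constant $e$ is best possible.*

The condition in part 2 holds, for example, if $X$ is constant and $Y$ equals $-1$ with probability $q$ and $1$ otherwise. There $\Omega(r)=\min\{1,r/q\}$. Hence, under either sampling assumption, oracle power is attainable for every $P$ exactly when $\pi\le q$. At $q=0.1$, this means nine labeled units per candidate.

### 3.2 Why no procedure does better

Two lemmas drive the converse. The first limits how often any region of feature space can be selected. For later use we allow a known cap $B\in(0,\infty]$: validity *with cap $B$* is required only when all $|Y_i|\le B$.

For $A\subseteq\mathcal X$, let $n_A$ and $m_A$ count the calibration and test units with features in $A$. Let $\mathcal R_A=\{j\in\mathcal R:X_{n+j}\in A\}$.

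**Lemma 7 (Insertion).** *Run a procedure on i.i.d. data from $P$, where $|Y|\le B$ and $\mathbb E|Y|<\infty$. Put $\epsilon_N=N\,\mathbb E|Y|/B$, and let $A$ be measurable.*

*(i) If the procedure is ex-valid with cap $B$, then $\mathbb E|\mathcal R_A|\le(q+\epsilon_N)\,N\,P(X\in A)$.*

*(ii) If it is iid-valid with cap $B$, then for all $v\in(0,1]$,*

$$
\mathbb E\Big[v^{n_A}\Big\{(1-v^{m_A})\frac{|\mathcal R_A|}{m_A}+v^{m_A}\,\mathrm{wFDP}\Big\}\Big]\le q+\epsilon_N .
$$

This already gives an exact finite sample result. If $Y>0$ almost surely, then $\Pi_{\mathsf M}=\min\{1,q/g_{\mathsf M}(0,\pi_N)\}$ for all $n$ and $m$. The upper bound is Lemma 7 with $A=\mathcal X$ and $B=\infty$. It is attained by the plan $\varphi\equiv1$, $r=0$.

For general $P$, a procedure could try to exploit these constraints by thinning its shortlist or by alternating between regions. The second lemma shows that neither helps.

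**Lemma 8 (Folding).** *Let $\Phi$ be a random rule with finitely many values, and let $\gamma\in(0,1]$. If $\mathbb E\Phi(x)\le\gamma$ for all $x$ and $\mathbb E\rho(\Phi)\le t$, then*

$$\mathbb E\beta(\Phi)\le\gamma\,\Omega(t/\gamma).$$

The proof moves all selections onto the event of probability $\gamma$ on which the total selected stake is largest. Each candidate keeps its selection probability, while its loss is divided by a denominator at least as large as before. The lemmas and Theorem 5 are proved in Appendices B.2–B.4.

### 3.3 Known bounds on payoffs

In practice some cap on payoffs may be known. We now ask how small it must be to remove the loss of power.

Call $P$ *regular at $q$* if there are a set $A$ and a number $\kappa>0$ such that $\rho(\mathbf 1_A)=q$ and $\mathbf 1_A$ is the unique maximizer of $\beta-\kappa\rho$, up to null sets. The oracle then selects the region $A$, and $\Omega(q)=\beta(\mathbf 1_A)$. Write $w^*=w(\mathbf 1_A)>0$.

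**Theorem 9.** *Let $n,m\to\infty$ with $\pi_N\to\pi\in(0,1)$. Define $\Pi_{\rm ex}$ and $\Pi_{\rm iid}$ using validity with cap $B_N$. Fix $P$ with $P(Y>0)>0$ and $|Y|\le C$, where $C$ is a finite constant and $C\le B_N$.*

*(i) If $B_N/N\to\infty$, then (3) holds unchanged.*

*(ii) Suppose $B_N/N\to b\in[0,\infty)$, $\pi>q$, and $P$ is regular at $q$. If*

$$
b\le\frac{q\,\pi(1-\pi)}{\pi-q}\,w^*,
\tag{4}
$$

*then $\Pi_{\rm ex}$ and $\Pi_{\rm iid}$ both tend to $\Omega(q)$. If (4) fails, both have limit superior strictly below $\Omega(q)$.*

For $\pi$ near one, (4) reads approximately $B_N\le\frac{q}{1-q}\,nw^*$. Here $nw^*$ is the expected total stake of the calibration units in the oracle's region. The cap therefore need not be negligible relative to that stake, but it cannot exceed an explicit fraction of it. The proof is in Appendix B.6.

## 4 Discussion

Conformal selection can screen a pool much larger than its calibration set. We have shown that this feature does not survive unbounded hidden costs, and we have computed exactly what remains. When the test fraction is at most $q$, the extension is asymptotically free. Beyond that point, the choice between i.i.d. and exchangeable validity can change the attainable power at first order.

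The validity results hold in finite samples, whereas the general frontier is a limit for fixed $P$, with no uniform rate. For finite $b$ violating (4), we prove a strict loss of power but do not compute it. Mixtures of type-I and type-II errors, and thresholds that are missing from the calibration data, are not treated here.

## Appendix A. Connections to the literature

**Risk control on batches.** When $m$ divides $n$, one could treat each batch of $m$ units as one observation, with bounded loss wFDP, and apply conformal risk control. Even granting the monotonicity that method needs, its correction requires the average calibration loss to be at most $(q-\pi_N)/(1-\pi_N)$. At $\pi_N=q$ it tolerates no calibration errors, whereas Algorithm 1 still reaches $\Omega(q)$ in the limit. Lee et al. (2024) also consider functions of a whole test batch, but their goal is prediction sets with a coverage guarantee.

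**Intersecting families.** Hilton (1977) proved that $k$ cross-intersecting families of $m$-subsets of an $N$-set, with $N\ge2m$, have average density at most $\max\{1/k,m/N\}$. Borg (2009) gave a short proof. Their bound suggested the form of $g_{\rm ex}$. The proof below is self-contained, and its use of blocks also covers $m>n$.

## Appendix B. Technical proofs

### B.1 Proofs of Theorems 3 and 4

Let $\mathsf P$ be the event that the check passes, and let $\mathsf B$ be the event that some test block is bad. Off $\mathsf B$, summing over the blocks shows that the selection made by rule $d$ has $\mathrm{wFDP}\le r_d$, for every $d$. Averaging over step 4 gives

$$
\mathrm{wFDR}\le\gamma\,\mathbb E\big[\mathbf 1_{\mathsf P}\{r+(1-r)\mathbf 1_{\mathsf B}\}\big].
\tag{5}
$$

It suffices to bound the expectation in (5) by $g(r,\pi_N)$.

**The i.i.d. case.** We use the following case of the inequality of Finner (1992). Suppose each event $E_a$ is determined by a subset of a finite family of independent variables, and each variable lies in at most $L$ of these subsets. Then $\mathbb P(\bigcap_aE_a)\le\prod_a\mathbb P(E_a)^{1/L}$.

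Put $v_L=\mathbb P(\{1,\dots,L\}\text{ is not bad})^{1/L}$ and $v=\min_av_{L_a}$. The calibration circle has $n$ arcs of length $L$, counted by starting point, and each index lies in $L$ of them. Applying the inequality at the minimizing length gives $\mathbb P(\mathsf P)\le v^n$.

The test blocks are independent, so $\mathbb P(\mathsf B^c)=\prod_av_{L_a}^{L_a}\ge v^m$. Since $\mathsf P$ and $\mathsf B$ are independent, the expectation in (5) is at most $v^n\{1-(1-r)v^m\}$. Take $u=v^N$ in (2). ∎

**The exchangeable case.** The law of $(X_i,Y_i,U_i)_{i\le N}$ is invariant under cyclic shifts. Fix its values and place them on a circle of length $N$. Each of the $N$ shifts specifies a test arc of length $m$. Let $f$ be the number of shifts for which $\mathsf P$ holds, and $h$ the number for which $\mathsf P\cap\mathsf B$ holds. We must show

$$rf+(1-r)h\le\max\{rN,m\}.$$

Let $c_L$ count the bad arcs of length $L$ on this circle, and set $\sigma=\max_ac_{L_a}/L_a$. As the shift varies, the $a$th test block visits each arc of length $L_a$ once. Hence

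$$h\le\sum_ac_{L_a}\le\sigma m.$$

If $\sigma=0$, the claim follows. Otherwise let $L$ attain the maximum, so that $c_L=\sigma L\ge1$.

A shift fails the check if its test arc avoids a bad arc of length $L$, because that arc is then a run of consecutive calibration units. Each bad arc excludes in this way an interval of $n-L+1\ge1$ shifts. Distinct bad arcs give distinct translates of this interval.

If these intervals cover all shifts, then $f=h=0$. Otherwise, cut the circle of shifts at an uncovered point. On the resulting line, $c_L$ distinct translates cover at least $c_L+n-L$ points. Thus

$$f\le N-(c_L+n-L)=m+(1-\sigma)L.$$

If $\sigma\ge1$, then $rf+(1-r)h\le f\le m$. If $\sigma<1$, then

$$
rf+(1-r)h\le\sigma m+(1-\sigma)\,r(m+L)\le\max\{m,rN\},
$$

because $L\le n$. ∎

### B.2 Proofs of Proposition 1 and Lemma 7

Fix a library $(x_l,y_l)_{l\le N}$ obeying the cap, a unit $i$, and a finite $M\in(0,B]$. Replace $y_i$ by $-M$. The modified library in uniformly random order is exchangeable.

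Use the same order and procedure randomness for both libraries. When unit $i$ is in the test set, the observed data agree, and so do the selections. If $i$ is selected, the modified wFDP is at least $M/(M+\sum_{l\ne i}|y_l|)$. Validity for the modified library therefore gives, for the original one,

$$
\mathbb P(i\text{ is selected})\le q\Big(1+\frac1M\sum_{l\ne i}|y_l|\Big).
\tag{6}
$$

An i.i.d. sample can be generated by drawing a library i.i.d. and then ordering it at random. For Proposition 1, let $M\to\infty$ in (6), sum over units with $y_i>0$, and average over libraries. For Lemma 7(i), sum (6) over units with $x_i\in A$, average, and let $M\uparrow B$.

For Lemma 7(ii), independently mark each unit having $X_i\in A$ with probability $1-v$. Replace the outcomes of marked units by $-M$. The modified data are i.i.d.

Condition on the original data and the procedure's randomness. With probability $v^{n_A}$ no calibration unit is marked, and then $\mathcal R$ is unchanged. Write $k=|\mathcal R_A|$. Independently, with probability $v^k$ no selected unit is marked, and then wFDP is also unchanged. If some selected unit is marked, the new wFDP is at least $M/(M+T)\ge1-T/M$, where $T=\sum_j|Y_{n+j}|$. Hence

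$$
q\ge\mathbb E\big[v^{n_A}\{1-v^k+v^k\,\mathrm{wFDP}\}\big]-\frac{m\,\mathbb E|Y|}{M}.
$$

We have $v^k\ge v^{m_A}$, and concavity in $k$ gives $1-v^k\ge(k/m_A)(1-v^{m_A})$. Let $M\uparrow B$. ∎

### B.3 Reduction to rules, and proof of Lemma 8

Throughout, $\mathbb E|Y|<\infty$ and $P(Y>0)>0$. The function $\Omega$ is nondecreasing and takes values in $[0,1]$. It is concave because random rules can be mixed.

It is also continuous at zero. Let $\mu(x)=\mathbb E[Y^-\mid X=x]$. For every rule $\varphi$ and every $\delta>0$,

$$
\beta(\varphi)\le\beta(\mathbf 1\{\mu=0\})+\frac{P(0<\mu(X)<\delta)+\rho(\varphi)\,\mathbb E|Y|/\delta}{P(Y>0)}.
$$

This gives $\Omega(0+)\le\beta(\mathbf 1\{\mu=0\})\le\Omega(0)$. Concavity further implies, for $\gamma\in(0,1]$ and $t,\varepsilon\ge0$,

$$
\gamma\,\Omega\Big(\frac{t+\varepsilon}{\gamma}\Big)-\gamma\,\Omega\Big(\frac t\gamma\Big)
\le\gamma\Big\{\Omega\Big(\frac\varepsilon\gamma\Big)-\Omega(0)\Big\}\le\Omega(\varepsilon)-\Omega(0).
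\tag{7}
$$

**Lemma 10.** *For each $\varepsilon>0$ there is a finite partition $A_1,\dots,A_K$ of $\mathcal X$, with $p_k=P(X\in A_k)>0$, such that the following holds for all large $m$. Run any procedure on i.i.d. data from $P$, and define*

$$\Phi^\circ=\min\{1,|\mathcal R_{A_k}|/(mp_k)\}\quad\text{on }A_k.$$

*Then there is a random rule $\Phi$, always equal to either $\Phi^\circ$ or $0$, with*

$$
\mathbb E\rho(\Phi)\le\mathrm{wFDR}+\varepsilon,\qquad\mathbb E\beta(\Phi)\ge\mathrm{Power}-\varepsilon .
$$

*Any prescribed measurable set can be made a union of cells, up to a null set.*

*Proof.* Choose $\omega>0$ such that $w(\varphi)<\omega$ implies $\beta(\varphi)\le\varepsilon/2$. This is possible because $P(Y>0)\beta(\varphi)\le P(0<Y<y)+w(\varphi)/y$ for all $y>0$.

Let $h$ range over the three functions $y^-$, $|y|$ and $\mathbf 1\{y>0\}$. Write $\mu_h(x)=\mathbb E[h(Y)\mid X=x]$, and let $\bar\mu_h$ be its average on each cell, with value $\bar\mu_{h,k}$ on $A_k$. Given $\eta>0$, approximation by simple functions yields a partition with $\mathbb E|\mu_h(X)-\bar\mu_h(X)|\le\eta$ for all three $h$. It can be chosen to respect the prescribed set. Null cells are merged into other cells. Now

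$$
\begin{aligned}
\frac1m\sum_{j\in\mathcal R}h(Y_{n+j})-\int\Phi^\circ\mu_h\,dP_X
={}&\frac1m\sum_{j\in\mathcal R}\{h(Y_{n+j})-\mu_h(X_{n+j})\}\\
&+\frac1m\sum_{j\in\mathcal R}(\mu_h-\bar\mu_h)(X_{n+j})\\
&+\sum_k\bar\mu_{h,k}\Big(\frac{|\mathcal R_{A_k}|}{m}-p_k\Big)_+ .
\end{aligned}
$$

Given the observed data and the procedure's randomness, the summands of the first term are independent and centered. Truncating $h$ at $m^{1/4}$ bounds the $L^1$ norm of this term by $m^{-1/4}+2\mathbb E(h(Y)-m^{1/4})_+$. The second term has $L^1$ norm at most $\eta$. The third is at most $\sum_k\bar\mu_{h,k}|m_{A_k}/m-p_k|$. So for large $m$ the left side has $L^1$ norm at most $2\eta$, uniformly over $n$ and over procedures.

Set $\Phi=\Phi^\circ\mathbf 1\{w(\Phi^\circ)\ge\omega\}$. Let $\hat\ell$ and $\hat w$ be the numerator and denominator in (1), each divided by $m$. When $w(\Phi^\circ)\ge\omega$,

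$$
\rho(\Phi^\circ)-\mathrm{wFDP}=\frac{\{\ell(\Phi^\circ)-\hat\ell\}+\mathrm{wFDP}\,\{\hat w-w(\Phi^\circ)\}}{w(\Phi^\circ)}.
$$

Thus $\mathbb E\rho(\Phi)\le\mathrm{wFDR}+4\eta/\omega$. Also $\mathbb E\beta(\Phi)\ge\mathrm{Power}-2\eta/P(Y>0)-\varepsilon/2$. Take $\eta$ small. ∎

The rule $\Phi$ has finitely many values. Lemma 10 and continuity of $\Omega$ therefore bound the limiting power by $\Omega(q)$ whenever $\mathrm{wFDR}\le q$ under $P$. By the law of large numbers, fixed random rules with $\mathbb E\rho(\Phi)<q$ approach this bound. This proves the claim in Section 1.2.

*Proof of Lemma 8.* Using extra randomness to break ties, choose an event $E$ of probability $\gamma$ and a number $\tau\ge0$ such that $w(\Phi)\ge\tau$ on $E$ and $w(\Phi)\le\tau$ off $E$. Define

$$
f(x)=\frac{\mathbb E[\Phi(x)\mathbf 1_{E^c}]}{\mathbb E[(1-\Phi(x))\mathbf 1_E]},\qquad
\Psi=\{\Phi+f(1-\Phi)\}\mathbf 1_E .
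$$

The denominator of $f$ minus its numerator equals $\gamma-\mathbb E\Phi(x)\ge0$. Hence $0\le f\le1$, and $\Psi$ is a random rule with $\mathbb E\Psi(x)=\mathbb E\Phi(x)$ for all $x$. By linearity, $\mathbb E\beta(\Psi)=\mathbb E\beta(\Phi)$ and

$$
\mathbb E[\ell(\Psi-\Phi)\mathbf 1_E]=\mathbb E[\ell(\Phi)\mathbf 1_{E^c}]\le\tau\,\mathbb E[\rho(\Phi)\mathbf 1_{E^c}].
\tag{8}
$$

On $E$ we have $\Psi\ge\Phi$, so $w(\Psi)\ge w(\Phi)\ge\tau$. If $\tau>0$, it follows that $\rho(\Psi)\le\rho(\Phi)+\ell(\Psi-\Phi)/\tau$ on $E$, and (8) gives $\mathbb E\rho(\Psi)\le\mathbb E\rho(\Phi)$. If $\tau=0$, then (8) gives $\ell(\Psi)=\ell(\Phi)$ almost surely on $E$, with the same conclusion.

Conditionally on $E$, the rule $\Psi$ thus has mean error at most $t/\gamma$. Its conditional mean power is at most $\Omega(t/\gamma)$, and it vanishes off $E$. ∎

### B.4 Proof of Theorem 5

Write $g=g_{\mathsf M}$.

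**Upper bound.** Take valid procedures along a subsequence on which their power tends to $\limsup\Pi_{\mathsf M}$. Fix $\varepsilon>0$ and the partition of Lemma 10. Under $P$, set

$$
t_N=\mathrm{wFDR},\qquad a_{k,N}=\frac{\mathbb E|\mathcal R_{A_k}|}{mp_k},\qquad\gamma_N=\max\{t_N,a_{1,N},\dots,a_{K,N}\}.
$$

These numbers lie in $[0,1]$. Pass to a further subsequence on which they converge to $t$, $a_k$ and $\gamma$. Note that $t\le q$.

If $\gamma_N=0$, the power is zero. Otherwise the rule in Lemma 10 satisfies $\mathbb E\Phi(x)\le\gamma_N$, so Lemma 8 and (7) give

$$
\mathrm{Power}\le\gamma_N\,\Omega(t_N/\gamma_N)+\varepsilon+\Omega(\varepsilon)-\Omega(0).
\tag{9}
$$

If $\gamma=0$, the first term tends to zero. Suppose $\gamma>0$, and put $r=t/\gamma\in[0,1]$. We claim that

$$\gamma\,g(r,\pi)\le q.\tag{10}$$

If $\gamma=t$, this holds because $g(1,\pi)=1$. Otherwise $\gamma=a_k$ for some $k$, and we apply Lemma 7 with $A=A_k$.

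In the exchangeable case, Lemma 7(i) gives $\gamma\pi\le q$. Together with $\gamma r=t\le q$, this is (10).

In the i.i.d. case, fix $u\in(0,1]$ and take $v=u^{1/(Np_k)}$. Then $v^{n_A}\to u^{1-\pi}$ and $v^{m_A}\to u^\pi$ in probability. Also,

$$
\mathbb E\Big|\frac{|\mathcal R_A|}{m_A}-\frac{|\mathcal R_A|}{mp_k}\Big|\le\mathbb E\Big|1-\frac{m_A}{mp_k}\Big|\to0.
$$

All factors in Lemma 7(ii) are bounded, so in the limit

$$u^{1-\pi}\{(1-u^\pi)\gamma+u^\pi t\}\le q.$$

Taking the supremum over $u$ proves (10).

Hence $\gamma\le\min\{1,q/g(r,\pi)\}$, and the first term of (9) tends to $\gamma\Omega(r)\le F_{\mathsf M}$. Let $\varepsilon\to0$.

**Attainment.** For a plan, put $\Delta_d=\ell(\varphi_d)-r_dw(\varphi_d)$. Call $d$ *trivial* if $\varphi_d\equiv0$ or $r_d=1$. A trivial index never makes a set bad. Call the plan *safe* if $\Delta_d<0$ for every nontrivial $d$. Its *value* is $\min\{1,q/g(r,\pi)\}\sum_d\lambda_d\beta(\varphi_d)$.

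The values of safe plans have supremum at least $F_{\mathsf M}$. To see this, let $r^*$ attain (3). Choose a random rule with $\mathbb E\rho\le r^*$ and $\mathbb E\beta\ge\Omega(r^*)-\varepsilon$. Replace each of its values having $w=0$ by the zero rule, which changes neither expectation. Set $r_d=\min\{1,\rho(\varphi_d)+\varepsilon\}$. The resulting plan is safe and has level at most $r^*+\varepsilon$. Let $\varepsilon\to0$.

Now fix a safe plan and a nontrivial $d$. Let $S_i$ be the sum of the first $i$ summands in step 2 of Algorithm 1. The sum over a calibration arc of length $L$ differs from $L\Delta_d$ by at most

$$3\max_{i\le n}|S_i-i\Delta_d|.\tag{11}$$

By the strong law, (11) is $o(n)$ almost surely. Every block length is at least $\min\{m,\lfloor n/2\rfloor\}$, which is of order $n$. So the check passes with probability tending to one. The check is independent of the test data, and therefore the power tends to the value of the plan. This proves (3).

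**Learning the plan.** Fix a countable algebra generating the Borel sets of $\mathcal X$. Consider the countably many plans with rational $\lambda_d$ and $r_d$ whose rules are rational-valued simple functions on this algebra. Such rules are dense among all rules in $L^1$ of any finite measure on $\mathcal X$. The value is continuous and the inequalities $\Delta_d<0$ are strict. Hence, for each $P$, the safe plans in this family have values approaching $F_{\mathsf M}$.

Enumerate the family, starting with a plan that selects nothing. Keep the longest initial segment containing at most $1+\log n$ rules in total. Use the first $\lfloor\sqrt n\rfloor$ calibration units to estimate each $\Delta_d$ and each $\mathbb E[\varphi_d(X)\mathbf 1\{Y>0\}]$ by a sample mean. Retain the plans with $\hat\Delta_d\le-2n^{-1/8}$ for all nontrivial $d$.

Among the retained plans, choose one maximizing $\gamma\sum_d\lambda_d\hat{\mathbb E}[\varphi_d(X)\mathbf 1\{Y>0\}]$. Run Algorithm 1 with it on the remaining data, with $\gamma$ computed from the remaining sample sizes. Conditionally on the units set aside, these data are still exchangeable, or still i.i.d. The procedure is therefore $\mathsf M$-valid.

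Suppose $\mathbb EY^2<\infty$. By Chebyshev's inequality, all estimates are accurate to $n^{-1/8}$ except with probability $O(n^{-1/4}\log n)$. On this event, any fixed safe plan in the family is retained once $n$ is large. The chosen plan then has value at least that plan's value minus $o(1)$.

On the same event, the chosen plan has $\Delta_d\le-n^{-1/8}$ for every nontrivial $d$. A bad arc then requires (11) to be at least a constant times $n^{7/8}$. By Kolmogorov's maximal inequality and a union bound over $d$, this has probability $O(n^{-3/4}\log n)$. The power thus tends to $F_{\mathsf M}$. ∎

### B.5 Proof of Corollary 6

Since $\Omega$ is concave and nonnegative, $\Omega(r)/r$ is nonincreasing. Also $g_{\mathsf M}(r,\pi)\ge r$. So the expression maximized in (3) is at most $\Omega(r)\le\Omega(q)$ for $r\le q$, and at most $q\Omega(r)/r\le\Omega(q)$ for $r>q$. If $\pi\le q$, it equals $\Omega(q)$ at $r=q$. This proves part 1.

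If $\pi>q$, the exchangeable expression is $q\Omega(r)/\max\{r,\pi\}$, which is maximized at $r=\pi$. Under the additional condition of part 2, the bounds in the preceding paragraph are strict for $r\ne q$. At $r=q$ we have $g_{\mathsf M}(q,\pi)>q$, since the function maximized in (2) has derivative $q-\pi<0$ at $u=1$. The maximum in (3) is attained, so it is strictly below $\Omega(q)$.

For part 3, put $c=(1-\pi)^{(1-\pi)/\pi}>1/e$. Formula (2) gives $c\,g_{\rm ex}\le g_{\rm iid}\le g_{\rm ex}$, which yields the inequalities. A perfect predictor has $\Omega\equiv1$. For $q\le\pi c$, its frontiers are $q/\pi$ and $q/(\pi c)$. Finally, $c\to1/e$ as $\pi\to0$. ∎

### B.6 Proof of Theorem 9

For part (i), we have $\epsilon_N\to0$ in Lemma 7, so the upper bound in B.4 is unchanged. Algorithm 1 remains valid.

For part (ii), let $p=P(X\in A)>0$ and

$$
\rho_k=\frac{\pi qw^*+kb}{\pi w^*+kb},\qquad k=0,1,2,\dots
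$$

Condition (4) is equivalent to $\pi\rho_1\le q$. Since $\Pi_{\rm ex}\le\Pi_{\rm iid}\le\Omega(q)+o(1)$, it is enough to prove sufficiency for ex-validity and necessity for iid-validity.

**Sufficiency.** Consider the procedure that selects all test units in $A$ if both conditions below hold, and selects nothing otherwise:

- every calibration unit has $|Y_i|\le C$;
- the calibration means of $\mathbf 1_A(X)Y^-$ and $\mathbf 1_A(X)|Y|$ are within $N^{-1/4}$ of $qw^*$ and $w^*$, respectively.

Under $P$, its power tends to $\Omega(q)$. Let $q_N$ be the supremum of its wFDR over randomly ordered libraries obeying the cap. Every exchangeable law is a mixture of these. Releasing the output with probability $\min\{1,q/q_N\}$ is therefore ex-valid with cap $B_N$. It remains to show $\limsup q_N\le q$.

Suppose a library has $k$ units with $|y|>C$. A nonempty selection requires all of them to be in the test set, which has probability at most $\pi_N^k$. Choose $k_0$ with $\pi^{k_0}<q$. For large $N$, this handles all $k\ge k_0$.

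For $k<k_0$, condition on these units being in the test set. The calibration set and the remaining test units are each simple random samples of the other $N-k$ units. By Chebyshev's inequality, their respective means differ by at most $2N^{-1/4}$ except with probability $O(N^{-1/2})$, uniformly over libraries.

On this event, the wFDP of any nonempty selection is at most $\rho_k+o(1)$. Indeed, the worst case is that all $k$ large units are selected and have payoff $-B_N$. The wFDR is thus at most $\pi^k\rho_k+o(1)$.

The sequence $\rho_k$ is positive and concave, hence log-concave, and $\rho_0=q$. Therefore $\pi^k\rho_k\le q(\pi\rho_1/q)^k\le q$.

**Necessity.** Suppose that along a subsequence, procedures that are iid-valid with cap $B_N$ have power tending to $\Omega(q)$. We first show that they nearly select $A$.

The set of rules is weakly compact in $L^2(P_X)$. The maps $\ell$, $w$ and $\beta$ are weakly continuous on it. So is $\varphi\mapsto\|\varphi-\mathbf 1_A\|_{L^1(P_X)}$, which is affine on rules. The map $\rho$ is lower semicontinuous, since it is continuous where $w>0$ and zero elsewhere.

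By uniqueness of the maximizer, for each $\delta>0$ there is $c_\delta>0$ such that $\beta-\kappa\rho$ is at least $c_\delta$ below its maximum whenever $\|\varphi-\mathbf 1_A\|_1\ge\delta$. Apply Lemma 10 with $A$ a union of cells. Markov's inequality gives

$$
\mathbb P(\|\Phi-\mathbf 1_A\|_1\ge\delta)\le\frac{(1+\kappa)\varepsilon+o(1)}{c_\delta}.
$$

For $\delta<p$, the complementary event forces $\Phi\ne0$, and hence $\Phi=\Phi^\circ$. Since $m_{A_k}/m\to p_k$,

$$
\frac1m\big|\mathcal R\,\triangle\,\{j:X_{n+j}\in A\}\big|=\|\Phi^\circ-\mathbf 1_A\|_1+o_{\mathbb P}(1).
$$

As $\varepsilon$ and $\delta$ are arbitrary, the left side tends to zero in probability. Because $Y$ is bounded under $P$, it follows that $\hat\ell\to qw^*$, $\hat w\to w^*$ and $|\mathcal R_A|/m\to p$ in probability.

Fix $\theta>0$. Independently mark each unit in $A$ with probability $\theta/(Np)$, and replace marked outcomes by $-B_N$. The modified data are i.i.d. and obey the cap. Consider two disjoint events, on both of which $\mathcal R$ is unchanged:

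- No unit is marked. Its conditional probability tends to $e^{-\theta}$, and wFDP tends to $q$.
- Exactly one unit is marked, and it is selected. Its conditional probability tends to $\pi\theta e^{-\theta}$, and wFDP tends to $\rho_1$.

Validity and bounded convergence give $e^{-\theta}(q+\pi\theta\rho_1)\le q$ for every $\theta>0$. Letting $\theta\downarrow0$ yields $\pi\rho_1\le q$, which is (4). ∎
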